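\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Rigidity of State Separation in Constrained Stochastic\\ Linear-Quadratic Control with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the state is scalar, the continuous-time stochastic Linear-Quadratic (LQ) problem with homogeneous linear control constraints is solved by two Riccati equations. We ask when finitely many Riccati equations solve it for a vector state. The horizon is infinite, the coefficients are constant, the cost is positive definite and the value is finite; the noise may be degenerate. For a polyhedral control cone, we give a necessary and sufficient condition for the value function to be piecewise quadratic. Unless two faces of the cone have the same Riccati solution but different gains, the condition says that the optimal control never changes its active constraints. For one constraint, or under a rank condition, we list all such problems and solve them by one matrix Riccati equation, one scalar Riccati equation per constraint and one quadratic program. In state dimension two or more, piecewise quadratic value functions are nongeneric for every such cone other than a subspace, and positive bounds proportional to the Euclidean norm of the state allow a convex piecewise quadratic value function only when they are redundant. For one nonnegative input and almost every drift matrix, a value function that is not piecewise quadratic is not even semialgebraic.
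\end{abstract}

\section{Introduction}

Constraints on the control usually take the stochastic LQ problem out of the reach of the Riccati equation. The main exception is a scalar state with positively homogeneous constraints. The value function then consists of two parabolas, one for each sign of the state, and the optimal feedback consists of two linear gains. This paper is about whether such a solution, with any finite number of pieces, can exist when the state is a vector.

The scalar theory is well developed. Li, Zhou and Lim \cite{LZL} found the two Riccati equations in mean-variance portfolio selection without shorting. Hu and Zhou \cite{HZ} treated cone constraints with random coefficients, and Chen and Zhou \cite{CZ} the infinite horizon. Wu, Gao, Lu and Li \cite{WGLL}, whose paper is our starting point, derived the solution from a \emph{state separation} property and extended it to the constraints $Hu\le d|x|$. There are versions in discrete time \cite{WGLS}, with regime switching \cite{HSX} and with randomized exploration \cite{WPLW}. The explicit solutions in these works all use a scalar state. For interval constraints, \cite{Int} relates jumps of the second derivative of the value function to the curve on which the diffusion degenerates.

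For a vector state the picture is mixed. In deterministic discrete time, Bemporad et al.\ \cite{BMDP} obtain a piecewise affine policy in every dimension, and optimal trajectories pass freely from one region to another. In deterministic continuous time, the solution has been characterized by the maximum principle and by duality \cite{HES,GS}, and it need not be piecewise affine \cite{SPP}. One therefore expects the scalar formula to fail for some vector problems. We know of no earlier result that identifies the problems for which it survives, or that excludes other algebraic formulas for the remaining ones.

We obtain such results on an infinite horizon, with constant coefficients, a positive definite cost and a finite value. Firstly, we prove a converse of state separation for polyhedral cones. If the value function is piecewise quadratic, then its pieces are separated by hyperplanes, the distance to each of them obeys a scalar linear equation nearby, and optimal trajectories never reach them (Theorem \ref{thm_main}). Neither differentiability nor any shape of the pieces is assumed. If no two faces of the cone are tied, in a sense defined below, the value function is piecewise quadratic \emph{if and only if the optimal control never changes its active constraints} (Theorem \ref{thm_switch}).

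Secondly, for one constraint or under a rank condition, we reduce this to explicit eigenvector identities and solve every problem that satisfies them (Theorem \ref{thm_explicit}). The solution is assembled from scalar Riccati equations of the type in \cite{WGLL}, although the problem need not split into scalar problems.

Thirdly, we show how special dimension one is. In higher dimensions, for every polyhedral cone other than a subspace, the data with a piecewise quadratic value function have positive codimension (Theorem \ref{thm_generic}). In $Hu\le d|x|$ with $d\ge0$, the rows with $d_i>0$ must be redundant if the value function is convex and piecewise quadratic (Theorem \ref{thm_norm}).

Finally, for one nonnegative input we exclude two wider kinds of formula. Without control noise or a cross term in the cost, and with a nonzero input matrix, a clipped linear feedback is optimal only in the piecewise quadratic case (Theorem \ref{thm_clip}). For almost every drift matrix, the value function is semialgebraic only in that case (Theorem \ref{thm_alg}). In all other cases with such a drift, no finite system of algebraic Riccati equations, linear matrix inequalities and quadratic programs gives it exactly.

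Section \ref{se_form} formulates the problem. Section \ref{se_sep} proves the converse theorem, and Section \ref{se_sol} derives the explicit solution. Section \ref{se_lim} treats generic data and state-dependent bounds, and Section \ref{se_app} single-input systems. Examples and conclusions are in Sections \ref{se_ex} and \ref{se_con}.

\textit{Notation}. A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\ri$ the relative interior, and $a^+=\max(a,0)$. The dual of a cone $\Gamma$ is $\Gamma^*=\{\eta:\eta'u\ge0\text{ for all }u\in\Gamma\}$. A cone counts as one of its own faces. The letter $c$ denotes positive constants. We use the basic facts on semialgebraic sets in \cite{BCR}.

\section{Problem Formulation}\label{se_form}

\subsection{The Model with a Vector State}

Let $W$ be an $m$-dimensional Brownian motion with its augmented filtration. The state $x\in\R^N$ and the control $u\in\R^n$ satisfy
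\begin{equation}\label{sde}
dx=b(x,u)\,dt+\sum_{j=1}^m\sigma_j(x,u)\,dW_j,\qquad b=Ax+Bu,\quad \sigma_j=C_jx+D_ju,
\end{equation}
with $x(0)=x_0$. Controls are progressively measurable and square integrable on finite intervals. The cost is
\[
J(x_0,u)=\E\int_0^\infty L(x,u)\,dt,\qquad L(x,u)=u'Ru+2u'Sx+x'qx,\qquad
Q=\begin{pmatrix}R&S\\S'&q\end{pmatrix}.
\]
Given $H\in\R^{k\times n}$ with rows $h_i'$, and $d\in\R^k$ with $d\ge0$, the vector version of the problem in \cite{WGLL} is
\[
(\cP_d)\qquad V_d(x_0)=\inf\big\{J(x_0,u):\ Hu(t)\le d\,|x(t)|\big\}.
\]
For a polyhedral cone $\Gamma$, we write $(\cP_\Gamma)$ for the problem with the constraint $u(t)\in\Gamma$, and $V$ for its value function. Except in Section \ref{sse_norm}, $\Gamma=\{u:Hu\le0\}$, which is the case $d=0$. The following is assumed throughout.

\begin{assumption}\label{as}
$Q\succ0$, and the value function is finite at every initial state.
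\end{assumption}

A function is \emph{piecewise quadratic} if there are finitely many symmetric matrices such that, at each $x$, it equals $x'Px$ for one of them.

The pairs $(x,u)$ of finite cost form a Hilbert space with squared norm $J$. Hence $(\cP_\Gamma)$ has a unique optimal control, and $V$ is convex and positively homogeneous of degree two. In particular,
\begin{equation}\label{lip}
|V(x)-V(\tilde x)|\le c\,(|x|+|\tilde x|)\,|x-\tilde x|.
\end{equation}
If the control is only restricted to a subspace, the value is a quadratic form on the subspace of states where it is finite. We use the dynamic programming principle (see \cite{Kry,Pham}): for bounded stopping times $\tau$, which may depend on the control, $V_d(x_0)=\inf_u\E[\int_0^\tau L\,dt+V_d(x(\tau))]$.

\subsection{Riccati Equations on the Faces of the Cone}

Let $\cA^u\varphi=\nabla\varphi'b+\frac12\sum_j\sigma_j'\nabla^2\varphi\,\sigma_j$. For a symmetric matrix $P$, put
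\begin{gather*}
\Phi_P(x,u)=L+\cA^u(x'Px)=u'R_Pu+2u'S_Px+x'q_Px,\qquad R_P=R+\sum_jD_j'PD_j,\\
S_P=S+B'P+\sum_jD_j'PC_j,\qquad q_P=q+A'P+PA+\sum_jC_j'PC_j.
\end{gather*}
A pair of finite cost has $\E|x(T)|^2\to0$, because $\E|x|^2$ and its derivative are integrable. It\^o's formula then gives
\begin{equation}\label{ito}
J(x_0,u)=x_0'Px_0+\E\int_0^\infty\Phi_P(x,u)\,dt.
\end{equation}
If $P\succeq0$, the same formula on $[0,T]$ shows that the cost is finite whenever $\Phi_P(x,u)$ is integrable. For such $P$, let $\phi_P(x)$ be the unique minimizer of $\Phi_P(x,\cdot)$ on $\Gamma$. It is a Lipschitz, piecewise linear function of $x$.

The \emph{Riccati equation of a face} $F$ of $\Gamma$ is
\begin{equation}\label{ric}
\min_{u\in\spn F}\Phi_P(x,u)=0\quad\text{for all }x\in\R^N,\qquad P\succeq0.
\end{equation}
This is the usual stochastic algebraic Riccati equation \cite{AZ,SY} for controls in $\spn F$. If it has a solution, we call it $P_F$ and write the minimizer as $K_Fx$. By (\ref{ito}), $x'P_Fx$ is both the cost of the feedback $K_F$ and the optimal value for controls in $\spn F$. So $P_F$ is unique and positive definite, and
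\begin{equation}\label{order}
K_{F_1}=K_{F_2}\ \Rightarrow\ P_{F_1}=P_{F_2},\qquad F_1\subset F_2\ \Rightarrow\ P_{F_1}\succeq P_{F_2}.
\end{equation}
Put $M_F=R_{P_F}K_F+S_{P_F}$. Equation (\ref{ric}) says that
\begin{equation}\label{stat}
M_Fx\perp F\quad\text{for all }x,\qquad q_{P_F}+S_{P_F}'K_F=0.
\end{equation}
In analogy with the critical regions of \cite{BMDP}, define the \emph{critical cone}
\[
\cC_F=\{x:\ K_Fx\in\Gamma,\ M_Fx\in\Gamma^*\}.
\]
It is the polyhedral cone on which $\phi_{P_F}(x)=K_Fx$. Two faces are \emph{tied} if $P_{F_1}=P_{F_2}$ but $K_{F_1}\ne K_{F_2}$.

A \emph{mode} of a gain $K$ is a nonzero $\ell\in\R^N$ that is a left eigenvector of $A+BK$ and of every $C_j+D_jK$. Under the feedback $K$, the process $\ell'x(t)$ is then $\ell'x_0$ times a geometric Brownian motion, so it keeps its sign.

We need two standard tools, which we prove in the form used here.

\begin{lemma}\label{lem_hjb}
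Let $V_d$ be continuous. Let $\varphi$ be $C^2$ near $z\ne0$, with $\varphi(z)=V_d(z)$ and $\nabla^2\varphi(z)\succeq0$, and let $\omega$ be the minimum of $(L+\cA^u\varphi)(z)$ over $Hu\le d|z|$. If $\varphi\ge V_d$ near $z$, then $\omega\ge0$. If $\varphi\le V_d$ near $z$, then $\omega\le0$.
\end{lemma}

\begin{proof}
For the first claim, use $u=w|x|$ with a constant $w$, $Hw\le d$, for a short time in the dynamic programming principle. For the second, suppose $\omega>0$. By coercivity in $u$, we have $L+\cA^u\varphi\ge\eps(1+|u|^2)$ for all feasible $u$ on a small ball of radius $r$ about $z$. Let $\tau$ be the smaller of $1$ and the exit time from this ball. Every feasible control satisfies
\[
J(z,u)\ge V_d(z)+\eps\,\E\int_0^\tau(1+|u|^2)\,dt.
\]
By It\^o's formula, $\min(1,r^2)\le\E[\tau+|x(\tau)-z|^2]\le c\,\E\int_0^\tau(1+|u|^2)\,dt$. This contradicts the definition of $V_d(z)$.
\end{proof}

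\begin{lemma}\label{lem_comp}
Let $U:\R^N\to\R$ be convex and positively homogeneous of degree two. Suppose that, at almost every point where $U$ has a second-order Taylor expansion, $L+\cA^uU\ge0$ for all $u\in\Gamma$. Then $U\le V$.
\end{lemma}

\begin{proof}
Let $U^\eps$ be a mollification of $U$ at scale $\eps<1$. Let $|\tilde x-x|\le\eps$ and $M=\nabla^2U(\tilde x)\succeq0$. The inequality $a'Ma\ge(1-\sqrt\eps)\,\tilde a'M\tilde a-\eps^{-1/2}|a-\tilde a|^2\tr M$ gives, for almost every $\tilde x$,
\[
\tfrac12\sum_j\sigma_j(x,u)'M\sigma_j(x,u)\ge-(1-\sqrt\eps)\big[L(\tilde x,u)+\nabla U(\tilde x)'b(\tilde x,u)\big]-c\,\eps^{3/2}\tr M.
\]
Average over $\tilde x$ with the mollifier. By convexity the average of $M$ is at most $\nabla^2U^\eps(x)$, whose norm is at most $c(1+|x|)/\eps$. Hence $L+\cA^uU^\eps\ge-c\sqrt\eps\,(1+|x|^2+|u|^2)$ for $u\in\Gamma$. Apply It\^o's formula on $[0,T]$ to a feasible pair of finite cost. Then let $\eps\to0$, and afterwards $T\to\infty$.
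\end{proof}

\section{State Separation for Problem $(\cP_\Gamma)$}\label{se_sep}

\subsection{The Walls of a Piecewise Quadratic Value Function}

In this subsection $V$ is piecewise quadratic. Let $X_P$ be the closure of the interior of $\{x:V(x)=x'Px\}$. The nonempty sets $X_P$ are the \emph{pieces} of $V$, and $\Sigma$ is the union of their boundaries. Since $V$ is continuous, the choice of $P$ is locally constant off the quadrics on which two of the forms agree. So the pieces are semialgebraic, have disjoint interiors and cover $\R^N$. For each piece, convexity gives $P\succeq0$, and Lemma \ref{lem_hjb} gives
\begin{equation}\label{zero}
\Phi_P(x,u)\ge0\quad(x\in X_P,\ u\in\Gamma),\qquad\text{with equality exactly when }u=\phi_P(x).
\end{equation}

We say that a face $F$ \emph{occurs} if, for some piece, the set $\{x\in X_P:\phi_P(x)\in\ri F\}$ has a nonempty interior $O_F$. On $O_F$, the vector $\phi_P(x)$ also minimizes over $\spn F$. The left side of (\ref{ric}) is then a quadratic form that vanishes on an open set. Therefore $P=P_F$ and $O_F\subset\cC_F$. The union of the sets $O_F$ is dense in $\R^N$.

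Choose a closed semialgebraic set $\Sigma_0$ of dimension at most $N-2$ with two properties. It contains the kernels of all differences $P_{F_1}-P_{F_2}$ of rank at least two. Near each point of $\Sigma\setminus\Sigma_0$, the set $\Sigma$ is a smooth hypersurface whose two sides lie in sets $O_{F_1}$ and $O_{F_2}$ with $P_{F_1}\ne P_{F_2}$. We call the points of $\Sigma\setminus\Sigma_0$ \emph{wall points}. Removing $\Sigma_0$ does not disconnect a ball, so wall points are dense in the boundary of every piece.

\begin{lemma}\label{lem_wall}
Near a wall point between $O_{F_1}$ and $O_{F_2}$, the set $\Sigma$ is a hyperplane $\ell^\perp=\ker(K_{F_1}-K_{F_2})$, and $\ell$ is a mode of both $K_{F_1}$ and $K_{F_2}$.
\end{lemma}

\begin{proof}
Write $P_i,K_i,\Phi_i$ for the objects on the two sides, and $\rho(x)=x'(P_2-P_1)x$. Then $\rho=0$ on the wall, and $\Phi_2-\Phi_1=\cA^u\rho$. By (\ref{order}), $K_1\ne K_2$. Let $x$ range over nearby wall points. It suffices to show that $K_1x=K_2x$, which makes the wall a hyperplane $\ell^\perp$, and that
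\begin{equation}\label{tangent}
\ell'b(x,u)=0,\qquad \ell'\sigma_j(x,u)=0\qquad\text{for }u=K_1x.
\end{equation}
Indeed, a linear form that vanishes on an open part of $\ell^\perp$ is a multiple of $\ell'x$.

\emph{Case 1: $P_2-P_1$ has rank one.} We may number the sides so that $\rho=(\ell'x)^2$. Then
\[
\Phi_2-\Phi_1=2(\ell'x)(\ell'b)+\sum_j(\ell'\sigma_j)^2.
\]
Evaluate this on the wall at $u=K_2x$. By (\ref{zero}) the left side is at most zero. Hence $\ell'\sigma_j=0$ and $u=K_1x$. By (\ref{stat}), the $x$-gradients of $\Phi_1$ and $\Phi_2$ both vanish at $(x,u)$. The $x$-gradient of the right side is $2(\ell'b)\ell$, so $\ell'b=0$.

\emph{Case 2: $\nabla\rho(x)\ne0$.} Near $x$, the function $V$ is the maximum or the minimum of the two forms, and convexity excludes the minimum. Therefore
\[
\varphi=\tfrac12x'(P_1+P_2)x+\rho^2
\]
touches $V$ from below at the wall point. Lemma \ref{lem_hjb} gives $u\in\Gamma$ with
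\[
\tfrac12\big(\Phi_1+\Phi_2\big)(x,u)+\sum_j(\nabla\rho'\sigma_j)^2\le0.
\]
By (\ref{zero}), $u=K_1x=K_2x$ and $\nabla\rho'\sigma_j=0$. The wall is thus a hyperplane $\ell^\perp$, and $\rho=(\ell'x)(\nu'x)$ with $\nu'x\ne0$ at the wall point. It follows that $\ell'\sigma_j=0$, and then $0=\Phi_2-\Phi_1=(\nu'x)(\ell'b)$.
\end{proof}

\subsection{The Converse of State Separation}

A set is \emph{invariant} under a feedback if closed-loop trajectories that start in it remain in it almost surely.

\begin{theorem}\label{thm_main}
The value function of $(\cP_\Gamma)$ is piecewise quadratic if and only if $\R^N$ is covered by sets $X$ of the following kind: $X$ is a union of critical cones with a common Riccati solution $P$, and $X$ is invariant under $\phi_P$. In that case:
\begin{enumerate}
\item[(i)] each piece is the union of the critical cones of the faces that occur in it;
\item[(ii)] the optimal control is a Lipschitz, piecewise linear feedback $\phi$, equal to $\phi_P$ on $X_P$;
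\item[(iii)] almost surely, an optimal trajectory that starts in the interior of a piece never reaches its boundary.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $(x,u)$ be generated by $\phi_P$ from $x_0\in X$, and put $\eta=R_Pu+S_Px$. Then $\eta\in\Gamma^*$, and (\ref{stat}) gives $\eta'u=0$ and $q_Px+S_P'u=0$. So $\Phi_P(x,u)=0$ and $J(x_0,u)=x_0'Px_0$. For another control $\tilde u$ of finite cost, expand $\Phi_P$ about $(x,u)$ and use (\ref{ito}) twice. The result is
\begin{equation}\label{expand}
J(x_0,\tilde u)=x_0'Px_0+2\,\E\int_0^\infty\eta'\tilde u\,dt+J(0,\tilde u-u).
\end{equation}
The last two terms are nonnegative if $\tilde u$ is feasible. Hence $\phi_P$ is optimal and $V=x'Px$ on $X$.

For necessity, let $V$ be piecewise quadratic.

\emph{Step 1: if $F$ occurs, then $\cC_F\subset X_{P_F}$.} Otherwise the interior of $\cC_F$ contains a wall point $x$ on the boundary of $X_{P_F}$. Let $\tilde F$ be the face that occurs on the outer side. The map $K_F$ sends $\cC_F$ into $F$, and some point of $\cC_F$ into $\ri F$. Hence it sends the interior point $x$ into $\ri F$. By Lemma \ref{lem_wall}, $K_Fx=K_{\tilde F}x\in\tilde F$, so $F\subset\tilde F$.

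By (\ref{order}), $P_F-P_{\tilde F}$ is positive semidefinite. Its form vanishes on the wall, so $P_F-P_{\tilde F}=\ell\ell'$ for a normal $\ell$. By (\ref{tangent}),
\[
M_Fx-M_{\tilde F}x=B'\ell\,(\ell'x)+\sum_jD_j'\ell\,(\ell'\sigma_j)=0.
\]
For $r\in\tilde F$, the linear form $r'M_F$ is thus nonnegative on $\cC_F$ and zero at an interior point, so it is zero. Hence $K_F$ minimizes $\Phi_{P_F}$ over $\spn\tilde F$. This gives $P_F=P_{\tilde F}$, a contradiction. Since the sets $O_F$ are dense, (i) follows.

\emph{Step 2: the feedbacks fit together.} By Lemma \ref{lem_wall}, the maps $\phi_P$ on the pieces define one function on $\R^N\setminus\Sigma_0$. It is locally Lipschitz with a uniform constant. Almost every segment avoids $\Sigma_0$, so it extends to a Lipschitz function $\phi$ on $\R^N$, which equals $\phi_P$ on $X_P$. In the next step, $b$ and $\sigma_j$ are evaluated at $u=\phi(x)$.

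\emph{Step 3: the closed loop does not reach $\Sigma$.} Lemma \ref{lem_wall} produces only finitely many hyperplanes. Fix $z\in\Sigma$, consider those whose wall points accumulate at $z$, and let $E_z$ be their intersection. In a small open ball $U_z$ about $z$, they contain $\Sigma$. So each chamber that they cut out of $U_z$ lies in one piece. Each of these hyperplanes $\ell^\perp$ contains the common facet of two chambers in different pieces, and the closure of that facet contains $E_z\cap U_z$. By continuity, (\ref{tangent}) holds on $E_z\cap U_z$ for all these $\ell$. Also $E_z\cap U_z\subset\Sigma$.

Let $\pi$ be the orthogonal projection onto $E_z^\perp$. The Lipschitz property now gives
\[
|\pi b|+\sum_j|\pi\sigma_j|\le c\,|\pi x|\qquad\text{on }U_z.
\]
So $\log|\pi x(t)|$ has bounded drift and diffusion while $x(t)\in U_z\setminus E_z$. Almost surely, a trajectory that is in $U_z\setminus E_z$ at a rational time does not reach $E_z$ before it leaves $U_z$. There are finitely many subspaces $E_z$, so countably many sets $E_z\cap U_z$ cover $\Sigma$. Hence $\Sigma$ is not reached from its complement.

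The interior of each piece is therefore invariant under $\phi_P$. So is the piece itself, by continuous dependence on $x_0$. This proves necessity. The sufficiency part shows that $\phi$ is optimal, which completes (ii) and (iii).
\end{proof}

Without ties the condition has a simple meaning, and it can be checked by linear algebra once the equations (\ref{ric}) are solved.

\begin{theorem}\label{thm_switch}
If no two faces of $\Gamma$ are tied, the following are equivalent.
\begin{enumerate}
\item[(a)] $V$ is piecewise quadratic.
\item[(b)] $\R^N$ is covered by full-dimensional critical cones $\cC_F$ all of whose facet normals are modes of $K_F$.
\item[(c)] For every initial state there is a face $F$ such that the optimal control lies in $\ri F$ for almost all $t$, almost surely.
\end{enumerate}
In that case each slack $-h_i'u(t)$ of an optimal control is a finite nonnegative combination of geometric Brownian motions.
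\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Faces with the same Riccati solution have the same gain, and hence the same critical cone. By Theorem \ref{thm_main}(i), each piece is one critical cone. Apply Lemma \ref{lem_wall} to its facets.

(b)$\Rightarrow$(c). Let $x_0\in\cC_F$ and use the feedback $K_F$. For each inner facet normal $\ell$, the process $\ell'x(t)$ is identically zero or always positive. Thus $\cC_F$ is invariant, and $K_F$ is optimal by (\ref{expand}). By Farkas' lemma, $-h_i'K_F$ is a nonnegative combination of these normals. This gives the last assertion, and shows that each slack is identically zero or always positive.

(c)$\Rightarrow$(a). Let $(x,u)$ be optimal from $x_0$, with $u\in\ri F$. Let $(\xi,v)$ be a pair of finite cost with $\xi(0)=0$ and $v\in\spn F$. Put $v^r=v\,\mathbf 1_{\{u+v/r\in\Gamma\}}$. Then $u+\eps v^r$ is feasible for $0\le\eps\le1/r$, and $v^r\to v$ in mean square as $r\to\infty$. Use $u+\eps v^r$ on $[0,T]$ in the dynamic programming principle. Let $\eps\to0$ using (\ref{lip}), and then let $r\to\infty$. We obtain
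\[
0\le2\,\E\int_0^T\binom ux'Q\binom v\xi\,dt+c\,\E\big[|x(T)|\,|\xi(T)|\big].
\]
The last term tends to zero as $T\to\infty$. So $u$ is optimal among all controls in $\spn F$, and $V(x_0)$ is the value at $x_0$ of a quadratic form that depends only on $F$.
\end{proof}

For $N=1$ every nonzero $\ell$ is a mode of every gain. This is why the scalar problem needs no such condition.

\section{Explicit Solution of Problem $(\cP_\Gamma)$}\label{se_sol}

In this section $\Gamma$ has nonempty interior and $H$ has no redundant row. This can be arranged by restricting the control to $\spn\Gamma$ and deleting rows. The unconstrained value is at most $V$, so it is a quadratic form on $\R^N$, and by Lemma \ref{lem_hjb} it solves (\ref{ric}). Write
\[
P_*=P_\Gamma,\qquad K_*=K_\Gamma,\qquad R_*=R_{P_*},\qquad \ell_i=K_*'h_i.
\]
Put $v=u-K_*x$ and $\langle v,\tilde v\rangle=\E\int_0^\infty v'R_*\tilde v\,dt$. By (\ref{ito}), the cost is finite exactly when $\langle v,v\rangle$ is, and
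\begin{equation}\label{square}
J(x_0,u)=x_0'P_*x_0+\langle v,v\rangle.
\end{equation}
Our first condition is that every constraint selects a mode of the unconstrained gain:
\begin{equation}\tag{S1}\label{S1}
\ell_i\ne0,\qquad \ell_i'(A+BK_*)=a_i\ell_i',\qquad \ell_i'(C_j+D_jK_*)=c_{ij}\ell_i'
\end{equation}
for all $i,j$ and some numbers $a_i,c_{ij}$. Put $\beta_i=B'\ell_i$ and $\delta_{ij}=D_j'\ell_i$. Under (\ref{S1}), $y_i=\ell_i'x$ is the state of a scalar system,
\begin{equation}\label{scalar}
dy_i=(a_iy_i+\beta_i'v)\,dt+\sum_j(c_{ij}y_i+\delta_{ij}'v)\,dW_j,
\end{equation}
and the $i$th constraint reads $y_i+h_i'v\le0$. For $y_i>0$ this is a constraint of the form considered in \cite{WGLL}, with right side $-|y_i|$. The corresponding scalar Riccati equation is
\begin{equation}\label{sric}
\min_{h_i'w\le-1}\big\{w'R_*w+G\,\theta_i(w)\big\}=0,\qquad
\theta_i(w)=2(a_i+\beta_i'w)+\sum_j(c_{ij}+\delta_{ij}'w)^2.
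\end{equation}

\begin{lemma}\label{lem_scalar}
Under (\ref{S1}), equation (\ref{sric}) has exactly one root $G_i>0$, and its minimizer $w_i$ satisfies $h_i'w_i=-1$. Put
\[
\alpha_i=a_i+\beta_i'w_i,\qquad\gamma_{ij}=c_{ij}+\delta_{ij}'w_i,\qquad
d\xi_i=\xi_i\Big(\alpha_i\,dt+\sum_j\gamma_{ij}\,dW_j\Big),\quad\xi_i(0)=1.
\]
Then $e_i(t)=\xi_i(t)w_i/G_i$ is square integrable on $[0,\infty)$, and there is $\mu_i>0$ such that every square integrable solution $(y_i,v)$ of (\ref{scalar}) satisfies
\begin{equation}\label{dual}
\langle e_i,v\rangle=y_i(0)-\frac{\mu_i}{G_i}\,\E\int_0^\infty\xi_i\,(y_i+h_i'v)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Keep only the $i$th constraint. By (\ref{square}) and (\ref{scalar}), the value of this relaxed problem is $x'P_*x$ plus a finite function of $y_i$, homogeneous of degree two. An optimal control exists, and $v=0$ is feasible exactly when $y_i(0)\le0$. So the added function is $G_i(y_i^+)^2$ with $G_i>0$. Lemma \ref{lem_hjb} gives (\ref{sric}). Its left side is concave in $G$ and positive at $G=0$, so the root is unique.

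Equation (\ref{sric}) gives $\theta_i(w_i)<0$, so $\xi_i$ is square integrable. Also $\theta_i(0)<0$, because $y_i$ is square integrable when $v=0$. The infeasible point $w=0$ thus has a negative objective in (\ref{sric}). Hence the constraint is active, with a multiplier $\mu_i>0$:
\begin{equation}\label{kkt}
R_*w_i+G_i\Big(\beta_i+\sum_j\gamma_{ij}\delta_{ij}\Big)=-\mu_ih_i.
\end{equation}
Multiplying by $w_i'$ and using (\ref{sric}) gives $\mu_i=-G_i(\alpha_i+a_i+\sum_j\gamma_{ij}c_{ij})$. The drift of $G_i\xi_iy_i$ is therefore $-\xi_i[w_i'R_*v+\mu_i(y_i+h_i'v)]$. Integration gives (\ref{dual}).
\end{proof}

Our second condition says that the scalar solutions are compatible:
\begin{equation}\tag{S2}\label{S2}
\beta_l'w_i=(a_l-\alpha_i)\,h_l'w_i,\qquad\delta_{lj}'w_i=(c_{lj}-\gamma_{ij})\,h_l'w_i\qquad\text{for all }i,l,j.
\end{equation}
It holds automatically for $l=i$. Equivalently, $y_l=-h_l'w_i\,\xi_i$ solves the $l$th equation (\ref{scalar}) when $v=w_i\xi_i$. For the converse we use the rank condition
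\begin{equation}\tag{R}\label{rank}
\operatorname{rank}S_{P_F}=n\quad\text{for every face }F\text{ for which }P_F\text{ exists}.
\end{equation}
It holds, for example, if $S=0$, $B$ has rank $n$, and for each $j$ one of $C_j,D_j$ is zero.

\begin{theorem}\label{thm_explicit}
Suppose that (\ref{S1}) and (\ref{S2}) hold. Then the $k\times k$ matrix $\cG_{li}=-h_l'w_i/G_i$ is symmetric and positive semidefinite, and $V$ is the piecewise quadratic function
\begin{equation}\label{value}
V(x)=x'P_*x+\max_{\lambda\ge0}\big\{2\lambda'HK_*x-\lambda'\cG\lambda\big\}.
\end{equation}
If $\lambda(x)$ is any maximizer, the optimal feedback is
\begin{equation}\label{policy}
\phi(x)=K_*x+\sum_{i=1}^k\lambda_i(x)\,w_i/G_i.
\end{equation}
Conversely, suppose that $V$ is piecewise quadratic, and that either (\ref{rank}) holds, or $k=1$ and $\ell_1\ne0$. Then (\ref{S1}) and (\ref{S2}) hold.
\end{theorem}

If $k=1$ and $\ell_1=0$, the unconstrained feedback is feasible and $V=x'P_*x$.

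\begin{proof}
Apply (\ref{dual}) with index $l$ to $v=e_i$ and $y_l=-h_l'e_i$. This gives $\cG_{li}=\langle e_l,e_i\rangle$, so $\cG$ is a Gram matrix. Let $y=HK_*x_0$. For a feasible $v$ of finite cost, (\ref{dual}) gives $\langle e_i,v\rangle\ge y_i$. Hence, for all $\lambda\ge0$,
\begin{equation}\label{lower}
\langle v,v\rangle\ge2\Big\langle\sum_i\lambda_ie_i,v\Big\rangle-\lambda'\cG\lambda\ge2\lambda'y-\lambda'\cG\lambda.
\end{equation}
Since $V$ is finite, the right side is bounded above. A quadratic function that is bounded above on a polyhedron attains its maximum \cite{FW}. At a maximizer, $s=\cG\lambda-y\ge0$ and $\lambda's=0$.

Take $v=\sum_i\lambda_ie_i$. Let $\zeta_l>0$ solve the $l$th equation (\ref{scalar}) with zero input and $\zeta_l(0)=1$. By (\ref{S2}) and linearity,
\[
y_l(t)=-h_l'v(t)-s_l\zeta_l(t).
\]
So $v$ is feasible. It gives equality in (\ref{lower}), which proves (\ref{value}). If $I$ is the support of $\lambda$, the maximum equals $y_I'\cG_{II}^\dagger y_I$, where $\dagger$ denotes the pseudoinverse. Thus $V$ is piecewise quadratic.

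At time $t$, the vectors $(\lambda_i\xi_i(t))_i$ and $(s_i\zeta_i(t))_i$ satisfy the same complementarity conditions for $y(t)$. This gives (\ref{policy}). Two maximizers differ by a null vector of the Gram matrix, so they give the same control.

For the converse, first let $k=1$ and $\ell_1\ne0$. The only proper face is the hyperplane $F=h_1^\perp$. If $P_F=P_*$, uniqueness of the minimizer gives $K_F=K_*$, and hence $\ell_1=0$. So there is no tie. If only $F$ occurred, then $\cC_F=\R^N$. Since $\Gamma^*$ contains no line, this would give $M_F=0$ and $P_F=P_*$. Hence $\Gamma$ occurs, and $\cC_\Gamma=\{\ell_1'x\le0\}$ is a piece. Lemma \ref{lem_wall} gives (\ref{S1}), and (\ref{S2}) is automatic.

Now assume (\ref{rank}). By (\ref{stat}), $P_F$ determines $K_F$. So there are no ties, and $\cC_F$ is a piece whenever $F$ occurs. Let $F$ be maximal among the faces that occur, and suppose $F\ne\Gamma$. By (\ref{rank}), the map $x\mapsto(K_Fx,M_Fx)$ is onto $\spn F\times F^\perp$. The nonzero subspace $F^\perp$ is not contained in $\Gamma^*$. Hence the open convex set $\{x:K_Fx\in\ri F\}$ meets both $\cC_F$ and its complement, and it contains a wall point of $\cC_F$. By continuity of $\phi$, the face on the outer side strictly contains $F$. This is a contradiction.

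Thus $\cC_\Gamma=\{HK_*x\le0\}$ is a piece. Since $K_*$ is onto, each $\ell_i$ is a facet normal of it, and Lemma \ref{lem_wall} gives (\ref{S1}).

Let $F_i$ be the $i$th facet of $\Gamma$. At a wall point of $\cC_\Gamma$ with $K_*x\in\ri F_i$, the face on the outer side contains $F_i$ and differs from $\Gamma$. So $F_i$ occurs. Equations (\ref{sric}) and (\ref{kkt}) show that
\[
P_{F_i}=P_*+G_i\ell_i\ell_i',\qquad K_{F_i}=K_*+w_i\ell_i',\qquad M_{F_i}=-\mu_ih_i\ell_i'.
\]
Choose $x_0$ with $K_*x_0=-w_i$. Then $\ell_i'x_0=1$, $K_{F_i}x_0=0$ and $x_0\in\cC_{F_i}$. Under the feedback $K_{F_i}$ all slacks start at zero. By the proof of Theorem \ref{thm_switch} they remain zero. Along this trajectory $v=w_i\xi_i$, so $y_l=-h_l'w_i\,\xi_i$ for every $l$. This is (\ref{S2}).
\end{proof}

\section{Limits of the Explicit Solution}\label{se_lim}

\subsection{Generic Data}

\begin{theorem}\label{thm_generic}
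Let $N\ge2$, let $\Gamma$ be a polyhedral cone that is not a subspace, and fix any $B$, $C_j$, $D_j$. There is a semialgebraic set of positive codimension in the space of pairs $(A,Q)$ with the following property. For every pair outside it that satisfies Assumption \ref{as}, $V$ is not piecewise quadratic.

For these pairs, let $V_T$ be the value on $[0,T]$ with zero terminal cost. For each integer $s$ and all sufficiently large $T$, the function $V_T$ cannot be represented by $s$ quadratic forms.
\end{theorem}

\begin{proof}
For a face $F$ and $\hat R\succ0$, let $\Pi_F=Z(Z'\hat RZ)^{-1}Z'$, where the columns of $Z$ are a basis of $\spn F$. Put $\Pi_{\{0\}}=0$. The equations
\[
R_P=\hat R,\qquad S_P=\hat S,\qquad q_P=\hat S'\Pi_F\hat S
\]
define $(A,Q)$ as a rational function of $(A,P,\hat R,\hat S)$. The two spaces have the same dimension, so proper algebraic subsets are mapped to sets of positive codimension.

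Let $V$ be piecewise quadratic and let $F$ occur. The data are the image of the point $(A,P_F,R_{P_F},S_{P_F})$, and $K_F=-\Pi_F\hat S$. We show that this point satisfies one of finitely many nontrivial algebraic equations.

If another face $\tilde F$ has $P_{\tilde F}=P_F$, then $\hat S'(\Pi_F-\Pi_{\tilde F})\hat S=0$. This is nontrivial, because distinct faces have distinct spans.

Otherwise $\cC_F$ is a piece. It is cut out by inequalities with normals $\pm\hat S'e$. Here $e$ ranges over the nonzero vectors $\Pi_Fh_i$ with $h_i\not\perp F$, and $(I-\Pi_F\hat R)r$ with $r$ in a fixed finite generating set of $\Gamma$ and $r\notin\spn F$. This list is nonempty, because $\Gamma$ is not a subspace. Either all the normals vanish, or one of them is a facet normal and hence a mode of $K_F$. In both cases, for some $e$,
\[
\hat S'e\quad\text{and}\quad(A-B\Pi_F\hat S)'\hat S'e\quad\text{are linearly dependent}.
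\]
This is nontrivial, since $N\ge2$ and $e$ does not depend on $A$ or $\hat S$.

For the second claim, note that $V_T\uparrow V$. Indeed, the optimal pairs on $[0,T]$, extended by zero, are bounded in mean square. Any weak limit is feasible and costs at most $\lim V_T$. Suppose that $s$ forms suffice along a sequence $T\to\infty$. Then $\prod_{i=1}^s(t_iV_T(x)-x'P_ix)=0$ for all $x$, with pairs $(t_i,P_i)$ of unit norm that depend on $T$. Along a subsequence we obtain such an identity for $V$. A factor with $t_i=0$ vanishes only on a nowhere dense set, and can be dropped by continuity. So $V$ would be piecewise quadratic.
\end{proof}

\subsection{State-Dependent Bounds}\label{sse_norm}

For $N=1$, the function $V_d$ is convex and piecewise quadratic whether or not the bounds are active \cite{WGLL}. This too is special to one dimension.

\begin{theorem}\label{thm_norm}
Let $N\ge2$ and $d\ge0$. Let $V$ be the value function for the cone
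\[
\Gamma=\{u:\ h_i'u\le0\text{ for all }i\text{ with }d_i=0\}.
\]
Then $V_d$ is convex and piecewise quadratic if and only if $V$ is piecewise quadratic and its optimal feedback satisfies $H\phi(x)\le d|x|$ for all $x$. In that case $V_d=V$.
\end{theorem}

\begin{proof}
Clearly $V\le V_d$, and the condition is sufficient. Conversely, let $P\succeq0$ be the matrix of a piece of $V_d$. By Lemma \ref{lem_hjb}, the minimum of $\Phi_P(x,\cdot)$ over $Hu\le d|x|$ is zero on this piece. The minimizer is semialgebraic in $x$. So its set $I$ of active rows is locally constant on a dense open subset of the piece.

Work on a ball where $I$ is constant. Let $w$ be the solution of $H_Iw=d_I$ that is $R_P$-orthogonal to $\ker H_I$, and let $Kx$ minimize $\Phi_P(x,\cdot)$ on $\ker H_I$. The constrained minimizer is $u=Kx+w|x|$, and
\[
0=\Phi_P(x,Kx)+|x|^2\,w'R_Pw+2|x|\,w'S_Px.
\]
For $N\ge2$ the function $|x|$ is not rational on any open set. Hence $S_P'w=0$.

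The vector $\eta=R_Pu+S_Px$ is orthogonal to $\ker H_I$. Also $\eta'u\le0$, because the zero control is feasible. But $\eta'u=|x|\,\eta'w=|x|^2\,w'R_Pw$. So $w=0$ and $d_I=0$.

Consequently $u$ is a local, and hence global, minimizer on $\Gamma$. Lemma \ref{lem_comp} gives $V_d\le V$. The two value functions thus coincide, and $\phi(x)=\phi_P(x)$ satisfies all the rows on a dense set, and hence everywhere.
\end{proof}

\section{Application in Systems with One Nonnegative Input}\label{se_app}

In this section $n=1$ and $\Gamma=[0,\infty)$. Since $K_*B$ and $K_*D_j$ are numbers, Theorem \ref{thm_explicit} takes the following form.

\begin{corollary}\label{cor_one}
$V$ is piecewise quadratic if and only if $K_*=0$ or $K_*'$ is a common left eigenvector of $A,C_1,\dots,C_m$. The optimal feedback is then $(K_*x)^+$.
\end{corollary}

One might hope that a clipped linear law stays optimal when the value function is more complicated. Without control noise and cross terms, it does not.

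\begin{theorem}\label{thm_clip}
Let $S=0$, $B\ne0$ and $D_j=0$ for all $j$. If a feedback $(\kappa'x)^+$ is optimal from every initial state, then $V$ is piecewise quadratic.
\end{theorem}

\begin{proof}
Let $z\ne0$ be a point where the convex function $V$ has a second-order Taylor expansion. Use its Taylor polynomial plus or minus $\eps|x-z|^2$ as a test function. Lemma \ref{lem_hjb} gives $L+\cA^uV\ge0$ at $z$ for all $u\ge0$. Dynamic programming along the optimal feedback gives the reverse inequality for $u=(\kappa'z)^+$. Hence, almost everywhere, $(\kappa'x)^+$ minimizes $Ru^2+uB'\nabla V$ on $u\ge0$.

If $\kappa=0$, then $V$ is monotone on lines parallel to $B$, which contradicts $V\ge x'P_*x$. So $\kappa\ne0$, and $B'\nabla V=-2R\kappa'x$ almost everywhere on the half-space $\{\kappa'x>0\}$. If $\kappa'B\ge0$, then $V$ decreases along a half-line, which is again impossible. Thus $\kappa'B<0$, and on the half-space $V$ equals the convex function
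\[
U(x)=-\frac{R}{\kappa'B}\,(\kappa'x)^2+V\Big(x-\frac{\kappa'x}{\kappa'B}\,B\Big),\qquad x\in\R^N.
\]
On almost every line parallel to $B$, the function $\min_{u\in\R}(L+\cA^uU)$ is a polynomial that vanishes on a half-line. So it vanishes almost everywhere. Lemma \ref{lem_comp}, applied to the unconstrained problem, gives $U\le x'P_*x$.

Hence $V=x'P_*x$ on the half-space. By (\ref{square}), $(\kappa'x)^+=K_*x$ along the optimal trajectories that start there. So $\kappa'=K_*$, and $\{K_*x\ge0\}$ is invariant under the linear feedback $K_*$. By symmetry its boundary is invariant as well. Thus $K_*'$ is a mode of $K_*$, and Corollary \ref{cor_one} applies.
\end{proof}

We now consider arbitrary algebraic formulas. By the Tarski--Seidenberg theorem, a function defined by finitely many polynomial equations, inequalities and finite-dimensional optimizations is semialgebraic. The next lemma adapts Poincar\'e's small-parameter argument for the absence of first integrals.

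Call $A$ \emph{generic} if its entries are algebraically independent over the field $\mathbb K_0$ generated by the entries of $C_1,\dots,C_m$. For fixed $C_j$, almost every $A$ is generic.

\begin{lemma}\label{lem_alg}
Let $A$ be generic. If $f$ is analytic and algebraic on a ball, with $x'\nabla f=2f$ and $\cA^0f=0$, then $f=0$.
\end{lemma}

\begin{proof}
Put $t=A_{11}$ and $A_1=A/t$, so that $t$ is transcendental over $\mathbb K_0(A_1)$. The eigenvalues of $A$ are algebraically independent. Hence those of $A_1$ are linearly independent over $\mathbb Q$.

Extend $\{t\}$ to a transcendence basis of $\mathbb C$ over $\mathbb K_0(A_1)$. Let $\mathbb K$ be the algebraic closure of the field generated by $\mathbb K_0(A_1)$ and the other basis elements. Then $f$ is algebraic over $\mathbb K(x)(t)$. By Puiseux's theorem, the field $\mathbb K(x,t)(f)$ embeds in the field of Puiseux series in $1/t$ over the algebraic closure of $\mathbb K(x)$. Derivations extend uniquely to algebraic extensions, so the $\partial/\partial x_i$ act term by term.

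Suppose $f\ne0$, and let $f_0$ be its leading coefficient. In
\[
\cA^0f=t\,\nabla f'A_1x+\tfrac12\sum_jx'C_j'\nabla^2f\,C_jx
\]
the second operator does not involve $t$. Hence $Xf_0=0$, where $X$ is differentiation along $A_1x$, and $x'\nabla f_0=2f_0$. The conjugates of $f_0$ over $\mathbb K(x)$ satisfy the same equations. Their product is a nonzero rational function $g$, homogeneous of positive degree, with $Xg=0$.

Write $g=g_1/g_2$ in lowest terms. Then $g_i$ divides $Xg_i$, so $g_1$ and $g_2$ are eigenvectors of $X$ with the same eigenvalue. In coordinates that diagonalize $A_1$, distinct monomials have distinct eigenvalues. So $g$ is constant, a contradiction.
\end{proof}

\begin{theorem}\label{thm_alg}
Fix $C_1,\dots,C_m$ and let $A$ be generic. For all $B$, $D_j$ and $Q$ that satisfy Assumption \ref{as}, the value function for one nonnegative input is semialgebraic if and only if it is piecewise quadratic. If some $C_j$ is not a multiple of the identity, this happens only when $u\equiv0$ is optimal from every initial state.
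\end{theorem}

\begin{proof}
Section \ref{se_sep} shows that a piecewise quadratic $V$ is semialgebraic. Conversely, let $V$ be semialgebraic. It is analytic and algebraic on an open set $\Omega$ of full measure. There Lemma \ref{lem_hjb} gives $\min_{u\ge0}(L+\cA^uV)=0$. The coefficient of $2u$ in $L+\cA^uV$ is
\[
s(x)=Sx+\tfrac12B'\nabla V+\tfrac12\sum_jD_j'\nabla^2V\,C_jx.
\]
If $s\le0$ on $\Omega$, the minimum over all real $u$ is also zero. Lemma \ref{lem_comp} then gives $V=x'P_*x$. By (\ref{square}), $K_*x\ge0$ for all $x$, so $K_*=0$ and $u\equiv0$ is optimal. Assume from now on that $s>0$ somewhere in $\Omega$.

By Lemma \ref{lem_alg}, $\cA^0$ is injective on quadratic forms, so $q_{P_0}=0$ has a solution $P_0$. Where $s>0$, the minimizer is $u=0$ and $\cA^0(V-x'P_0x)=0$. Lemma \ref{lem_alg} gives
\begin{equation}\label{dead}
V(x)=x'P_0x\qquad\text{on }\{x\in\Omega:s(x)>0\}.
\end{equation}
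In particular $P_0\succeq0$. So $x'P_0x$ is the cost of the zero control, and $\ell=S_{P_0}'$ is nonzero. Let $x^0$ be the uncontrolled trajectory from $x_0$. By (\ref{expand}),
\begin{equation}\label{chi}
\chi(x_0):=x_0'P_0x_0-V(x_0)=\sup_{u\ge0}\Big\{-2\,\E\int_0^\infty u\,\ell'x^0\,dt-J(0,u)\Big\},
\end{equation}
where $u$ ranges over controls with $J(0,u)<\infty$. Hence $\chi$ is convex and nonnegative. Its zero set $Y$ consists of the states from which $\ell'x^0(t)\ge0$ for all $t$, almost surely. Thus $Y$ is a closed convex cone in $\{\ell'x\ge0\}$, invariant under the zero control. It is semialgebraic. By (\ref{dead}) it has interior points, and $s\le0$ on $\Omega\setminus Y$. The convex functions $\chi$ and $V$ have a quadratic sum, so $\nabla\chi$ is Lipschitz. It vanishes on $Y$.

We claim that $Y$ is the whole half-space. If not, $\partial Y$ has a smooth point $z$ with $\ell'z>0$. Let $r$ be the signed distance to $\partial Y$ near $z$, positive outside $Y$. A diffusion with a nonzero normal noise component leaves $Y$ immediately, so $\nabla r'C_jx=0$ on $\partial Y$ near $z$. Almost everywhere outside $Y$,
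\[
\ell'x-\tfrac12B'\nabla\chi-\tfrac12\sum_j(C_jx)'\nabla(D_j'\nabla\chi)=s(x)\le0.
\]
Integrate this against $\psi_\eps(x)=\psi(x)\,\vartheta(r(x)/\eps)$. Here $\psi\ge0$ is a smooth bump function concentrated near $z$ with $\psi(z)>0$, and $\vartheta\ge0$ is a nonzero smooth function supported in $(1,2)$. The first term contributes at least $c\eps$. The support of $\psi_\eps$ has volume $O(\eps)$. On it $\nabla\chi=O(\eps)$ and $\nabla r'C_jx=O(\eps)$, so $\operatorname{div}(\psi_\eps C_jx)$ is bounded. After an integration by parts, the other terms contribute $O(\eps^2)$. This contradiction proves the claim.

The hyperplane $Y\cap(-Y)$ is therefore invariant, and $\ell$ is a common left eigenvector of $A$ and the $C_j$. By (\ref{chi}), $\chi$ depends only on $\ell'x$. By homogeneity, $V$ is piecewise quadratic.

Finally, suppose that $C_j$ is not a multiple of the identity. The matrices that share a complex left eigenvector with $C_j$ form an algebraic set defined over $\mathbb K_0$. It is proper, since some basis avoids all eigenspaces of $C_j'$. A generic $A$ is not in this set, so only the case $u\equiv0$ remains.
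\end{proof}

\section{Illustrative Examples}\label{se_ex}

\begin{example}
This example is explicitly solvable without being a sum of scalar problems. Let $N=n=2$, $m=1$, $u\ge0$, and
\begin{gather*}
A=\begin{pmatrix}0&-2\\1&-3\end{pmatrix},\quad
B=\begin{pmatrix}1&-2\\1&-1\end{pmatrix},\quad
C_1=\begin{pmatrix}-1&2\\-1&2\end{pmatrix},\quad
D_1=\begin{pmatrix}-2&2\\-1&2\end{pmatrix},\\
R=\begin{pmatrix}2&-1\\-1&20\end{pmatrix},\quad
S=\begin{pmatrix}3&-2\\-1&21\end{pmatrix},\quad
q=\begin{pmatrix}5&-2\\-2&26\end{pmatrix}.
\end{gather*}
Here $Q\succ0$, and the zero control has finite cost. The unconstrained solution is $P_*=I$, $K_*=-I$. With $H=-I$, condition (\ref{S1}) holds with $(a_1,c_{11})=(-1,1)$ and $(a_2,c_{21})=(-2,0)$. The scalar equations (\ref{sric}) give
\[
G_1=\tfrac72,\quad w_1=(1,\tfrac12)',\qquad G_2=7,\quad w_2=(1,1)',
\]
so $(\alpha_1,\gamma_{11})=(-1,0)$ and $(\alpha_2,\gamma_{21})=(-2,1)$. These satisfy (\ref{S2}). Theorem \ref{thm_explicit} yields the following solution.
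\[
\begin{array}{l|l|l}
\text{region}&V(x)-|x|^2&\phi(x)'\\\hline
x_1\le0,\ x_2\le0&0&(-x_1,\ -x_2)\\
x_1\ge0,\ x_2\le x_1/2&\tfrac72x_1^2&(0,\ x_1/2-x_2)\\
x_1/2\le x_2\le x_1&7(x_1^2-2x_1x_2+2x_2^2)&(0,\ 0)\\
x_2\ge0,\ x_1\le x_2&7x_2^2&(x_2-x_1,\ 0)
\end{array}
\]
The four walls lie on four different lines. A sum of two scalar problems has its walls on at most two lines, in any coordinates.
\end{example}

\begin{example}
The assumption on ties cannot be dropped from Theorem \ref{thm_switch}. Consider $\dot x_1=x_2$, $\dot x_2=u_1-u_2$, with $u\ge0$ and $L=|x|^2+|u|^2$. This is the unconstrained double integrator with its input split into positive and negative parts, so $V$ is quadratic. The optimal control satisfies $u_1u_2=0$ and $u_1-u_2=-x_1-\sqrt3\,x_2$. The closed-loop polynomial $z^2+\sqrt3z+1$ has nonreal roots, so the active constraint changes infinitely often. The two edges of the orthant are tied.
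\end{example}

\begin{example}
Let $N=2$ and $n=1$, with $u\ge0$, and let $A$ have nonreal eigenvalues, as for a lightly damped oscillator with a one-sided actuator. By Corollary \ref{cor_one}, whatever the noise and the cost, a finite value function is not piecewise quadratic unless $K_*=0$. By Theorem \ref{thm_alg}, for almost every such $A$ it is not semialgebraic either, with the same exception.
\end{example}

\section{Conclusion}\label{se_con}

The two Riccati equations of the scalar theory work because the optimal state never changes sign. We have shown that, for polyhedral cones on an infinite horizon, the corresponding invariance is necessary in every dimension: a value function is piecewise quadratic only if optimal trajectories never pass between its pieces. This gives an exact criterion and, for one constraint or under a rank condition, the complete list of such problems with their solutions. For generic data in dimension two or more, and a cone that is not a subspace, there is no such solution.

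Several questions remain open. Theorem \ref{thm_norm} does not cover nonconvex piecewise quadratic value functions. Theorems \ref{thm_clip} and \ref{thm_alg} concern one input, and we have not classified piecewise linear optimal feedbacks in general. Time-varying and random coefficients, for which the walls may move, also call for a separate analysis.

\end{document}
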